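\documentclass[a4paper,USenglish,cleveref]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\crefname{observation}{Observation}{Observations}
\Crefname{observation}{Observation}{Observations}

\title{Optimal Vault Fees for L2s: A Proof Without the Riccati Equation}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Mathematics of computing~Stochastic control and optimization}
\keywords{Layer 2, Fee Vault, Linear-Quadratic Control, Second Moments}

\begin{document}

\maketitle

\begin{abstract}
A Layer 2 (L2) blockchain collects fees into a vault and pays its data-posting costs from it.
Pavloff and Oshitani found the fee rule that minimizes a long-run weighted average of squared vault errors and squared fee changes, assuming fixed demand, a known mean cost, unpredictable cost deviations of constant variance, and unrestricted fees.
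Their proof invokes the existence theorem for a matrix Riccati equation and then solves that equation.
We prove the full theorem by an elementary argument.
Squaring the vault recurrence in two arrangements gives two identities that every controller obeys.
Substituting them into one further square yields the equation for the optimal rule, its cost, and the matching lower bound.
No value function has to be found or guessed.
Under the same assumptions, these identities also give the tracking--smoothness frontier and the optimal rule when fee levels are penalized as well.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Arbitrum adjusts its posting fee according to the surplus in a reimbursement pool. In November 2026, Pavloff and Oshitani \cite{po} modeled such a pool as a \emph{vault} and asked how well any fee rule can keep it on target. In their idealized benchmark, the best rule has about a third less tracking error than an Arbitrum-style rule with equal fee movement. The comparison rests on their main theorem \cite[Theorem~4]{po}: among all admissible controllers, including nonlinear and history-dependent ones, a \emph{leaky integrator} is optimal. This rule carries over a fraction $\pi$ of the last fee deviation and adds a multiple of the vault error. The fraction $\pi$ solves a quartic equation.

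Their proof treats the vault as a two-dimensional linear-quadratic regulator (LQR). It checks controllability and observability, cites the existence of a stabilizing solution of the Riccati equation, and solves three coupled nonlinear equations for that solution. The quartic appears after an elimination. A verification argument then uses the solution to compare the rule with other controllers.

We start instead from an accounting constraint. The vault error obeys $\epsilon_{\tau+1}=\epsilon_\tau-u_\tau+w_\tau$, where $u_\tau$ is the fee correction and $w_\tau$ is noise of variance $\sigma_w^2$. In each interval, noise adds $\sigma_w^2$ to the expected squared error, and the correction removes $\E[2\epsilon_\tau u_\tau-u_\tau^2]$. For example, a correction that takes the error from $2$ to $1$ removes $3$ from its square, just enough to offset noise of variance $3$. A controller that keeps the expected squared error bounded must remove, on average, exactly what the noise adds. Moving $u_\tau$ to the left of the recurrence before squaring gives a second constraint, which concerns the previous correction. These two constraints answer three questions about the benchmark.
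\begin{itemize}
  \item \textbf{Why is the leaky integrator optimal?} Up to boundary terms, the cost of any controller is a constant plus a positive multiple of the mean square by which it violates the leaky rule (\cref{sec:optimal}).
  \item \textbf{Where does the quartic come from?} Expanding that square produces one term that the objective does not contain, a multiple of the mean of $u_\tau^2$. The quartic says that its coefficient is zero (\cref{sec:optimal}).
  \item \textbf{What if fee levels are also penalized?} The same coefficient is then matched to the new penalty. This solves an extension proposed in \cite{po} (\cref{sec:discussion}).
\end{itemize}
\Cref{sec:related,sec:model} cover earlier work and the model. The complete proof consists of \cref{obs:balance} and \cref{app:proof}, and it uses no result from \cite{po} or from control theory. \Cref{sec:discussion} compares it with the Riccati proof. \Cref{app:levels,app:frontier} contain consequences that the proof does not need.

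\section{Related Work}
\label{sec:related}

\subparagraph{Optimal Control and L2 Pricing.}
Crapis et al.\ \cite{crapis} use linear-quadratic control to trade resource utilization against price changes. The vault model, \cref{thm:main}, and the frontier formulas are due to Pavloff and Oshitani \cite{po}. We also keep two routine steps from their paper: passing to a subsequence of horizons, and computing the poles of the closed loop. Our contribution is the argument that replaces the Riccati equation and its solution.

\subparagraph{Linear-Quadratic Control.}
The classical methods are dynamic programming with completion of squares \cite{bertsekas} and spectral factorization (see, e.g., \cite{kucera}). Penalties on adjustments are familiar in process control \cite{box}. The relation between the two optimal coefficients is also known in radar tracking: with $\alpha=1-\pi$ and $\beta=\kappa$, \cref{eq:cancel} below is the relation $\beta=\alpha^2/(2-\alpha)$ of Benedict and Bordner \cite{bb}.

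\subparagraph{Second-Moment Methods.}
Squaring a recurrence and equating second moments in equilibrium is the method behind Kingman's bound for queues \cite{kingman} and its descendants \cite{es}. The closest work in control is that of Gattami \cite{gattami}, who optimizes over the joint covariance of state and input. Cohen et al.\ \cite{cohen} use a steady-state semidefinite program of this kind, and Bamieh \cite{bamieh} explains how Riccati equations arise from such programs by duality. We borrow this viewpoint: \cref{obs:balance} is a time-averaged form of the covariance constraint. Those works treat general systems and leave a semidefinite program or a Riccati equation to be solved. For the vault, we arrange the constraint so that the optimum can be read off from one square.

\section{System Model}
\label{sec:model}

We use the model and notation of \cite{po}.

\subsection{Vault Dynamics}

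During posting interval $\tau=0,1,\dots$, the L2 charges a fee $F_\tau$ on each of $\bar\Lambda$ data units and pays a cost $C_\tau$ of mean $\bar C$. Its balance follows $V_{\tau+1}=V_\tau+F_\tau\bar\Lambda-C_\tau$. Given a target $V^*>0$, put $F^*:=\bar C/\bar\Lambda$, $\gamma:=\bar\Lambda/V^*$, and
\[
  \epsilon_\tau:=\frac{V^*-V_\tau}{V^*},\qquad
  u_\tau:=\gamma(F_\tau-F^*),\qquad
  w_\tau:=\frac{C_\tau-\bar C}{V^*}.
\]
These are the \emph{error}, the \emph{correction}, and the \emph{disturbance}. They satisfy
\begin{equation}
  \label{eq:dynamics}
  \epsilon_{\tau+1}=\epsilon_\tau-u_\tau+w_\tau.
\end{equation}
The initial values $\epsilon_0$ and $u_{-1}$ are arbitrary square-integrable random variables. A \emph{controller} chooses each $u_\tau$ to be square-integrable and measurable with respect to the history $\mathcal H_\tau:=\sigma(\epsilon_0,\dots,\epsilon_\tau;\,u_{-1},\dots,u_{\tau-1})$.

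\subsection{Control Objective and Benchmark}

The benchmark makes four assumptions.
\begin{description}
  \item[(A1) Fixed demand.] The volume $\bar\Lambda>0$ is the same in every interval.
  \item[(A2) Known mean cost.] The mean $\bar C$ is constant and available to the controller.
  \item[(A3) Unpredictable cost deviations.] Under every controller, $\E[w_\tau\mid\mathcal H_\tau]=0$ and $\E[w_\tau^2\mid\mathcal H_\tau]=\sigma_w^2<\infty$.
  \item[(A4) Unrestricted fees.] Every real fee is allowed.
\end{description}
The admissible class $\mathcal M_{\mathrm{LQ}}$ consists of the controllers with
\begin{equation}
  \label{eq:admissible}
  \limsup_{T\to\infty}\frac1T\sum_{\tau=0}^{T-1}m_\tau<\infty,
  \qquad\text{where } m_\tau:=\E[\epsilon_\tau^2+u_{\tau-1}^2].
\end{equation}
For weights $q,r>0$, the objective is
\begin{equation}
  \label{eq:objective}
  J:=\limsup_{T\to\infty}J_T,\qquad
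  J_T:=\frac1T\sum_{\tau=0}^{T-1}\E\bigl[q\epsilon_\tau^2+r(F_\tau-F_{\tau-1})^2\bigr].
\end{equation}

\section{Optimality and Stability}
\label{sec:theory}

Assumptions (A1)--(A4) hold in the rest of the paper.

\subsection{Second-Moment Balance}
\label{sec:balance}

For a horizon $T\ge1$ and square-integrable sequences $x,y$, write
\[
  \ip xy:=\frac1T\sum_{\tau=0}^{T-1}\E[x_\tau y_\tau],\qquad \|x\|^2:=\ip xx.
\]
Let $u^-_\tau:=u_{\tau-1}$ be the previous correction. We write $A\approx B$, for \emph{equality up to boundary terms}, if
\[
  |A-B|\le c\,\frac{m_0+m_T}{T}\qquad\text{for all }T\ge1,
\]
with a constant $c$ independent of $T$. Such relations can be added and multiplied by constants.

\begin{observation}[Balance identities]
\label{obs:balance}
Every controller satisfies $\|u^-\|^2\approx\|u\|^2$ and
\begin{equation}
  \label{eq:balance}
  2\ip{\epsilon}{u}\approx\sigma_w^2+\|u\|^2,\qquad
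  2\ip{\epsilon}{u^-}\approx\sigma_w^2-\|u\|^2.
\end{equation}
\end{observation}

\begin{proof}
Let $x$ be $u^-$, $\epsilon$, or $\epsilon+u^-$. Advancing $x$ by one interval changes $\|x\|^2$ by $\E[x_T^2-x_0^2]/T\approx0$. For $x=u^-$ this is the first claim. By \cref{eq:dynamics}, the other two sequences advance to
\[
  \epsilon_{\tau+1}=(\epsilon_\tau-u_\tau)+w_\tau,\qquad
  \epsilon_{\tau+1}+u_\tau=\epsilon_\tau+w_\tau.
\]
Square and average. The cross terms with $w_\tau$ vanish by (A3), so
\[
  \|\epsilon\|^2\approx\|\epsilon-u\|^2+\sigma_w^2,\qquad
  \|\epsilon+u^-\|^2\approx\|\epsilon\|^2+\sigma_w^2.
\]
Expanding, cancelling $\|\epsilon\|^2$, and using the first claim gives \cref{eq:balance}.
\end{proof}

Thus one number, $\|u\|^2$, determines the correlation of the error with both the current and the previous correction.

\subsection{Optimal Benchmark}
\label{sec:optimal}

\begin{theorem}[Pavloff and Oshitani \cite{po}]
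\label{thm:main}
Assume (A1)--(A4) and let $q,r>0$. The equation
\begin{equation}
  \label{eq:quartic}
  (1-\pi)^4=\frac qr\,\gamma^2\pi(1+\pi)^2
\end{equation}
has exactly one solution $\pi\in(0,1)$. The rule
\begin{equation}
  \label{eq:rule}
  F_\tau=\pi F_{\tau-1}+k\epsilon_\tau+(1-\pi)F^*,\qquad k=\sqrt{\frac{q\pi}{r}},
\end{equation}
belongs to $\mathcal M_{\mathrm{LQ}}$ and minimizes $J$ over this class. Its cost is
\[
  J^*=\frac{r\sigma_w^2(1-\pi)^3}{\gamma^2\pi(1+\pi)}.
\]
In particular, the rule depends only on $\gamma$, $q/r$, and the baseline $F^*$, and the variance $\sigma_w^2$ only scales its cost.
\end{theorem}

\begin{proof}[Proof idea]
With $\kappa:=\gamma k$, the rule says that $u-\pi u^--\kappa\epsilon=0$. For an arbitrary controller, expand the mean square of this expression using \cref{obs:balance}. The result is a positive multiple of $J_T$, minus a constant, plus
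\[
  \bigl[(1-\pi)^2-\kappa(1+\pi)\bigr]\,\|u\|^2.
\]
\Cref{eq:quartic} makes the bracket zero. The cost is then a constant plus a square, and the rule makes the square vanish. \Cref{app:proof} gives every step.
\end{proof}

\subparagraph{The moment condition can be dropped.}
Every controller with $J<\infty$ satisfies \cref{eq:admissible}. Indeed, the time averages of $\E[\epsilon_\tau^2]$ are then bounded, and \cref{eq:dynamics} gives $u_{\tau-1}^2\le3(\epsilon_{\tau-1}^2+\epsilon_\tau^2+w_{\tau-1}^2)$ for $\tau\ge1$. The rule is therefore optimal among all controllers.

\subparagraph{The tracking--smoothness frontier.}
The two parts of the optimal cost are certified in \cite{po} by a covariance matrix that solves a Lyapunov equation. They also follow from \cref{obs:balance} by taking three inner products with the rule (\cref{app:frontier}).

\section{Discussion}
\label{sec:discussion}

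\subparagraph{What the proof removes.}
Three parts of the argument in \cite[Appendix~A]{po} are no longer needed.
\begin{enumerate}
  \item \emph{The existence theory.} We use neither controllability and observability nor the theorem on stabilizing Riccati solutions. Stability is checked from one trace and one determinant.
  \item \emph{The nonlinear system.} There are no matrix entries to solve for and no signs to select. The relation $k^2=q\pi/r$, the quartic, and $J^*$ can all be read from the coefficients of \cref{eq:square}.
  \item \emph{The value function.} The expansion that identifies the rule also proves the lower bound, so no separate verification identity is required.
\end{enumerate}

\subparagraph{Relation to guessing the solution.}
The existence theory can also be avoided by writing down the Riccati solution and checking it. That proof must be supplied with the three coefficients of a quadratic form, and it leaves out the work of finding them. Our argument is a completion of squares too, and its boundary terms, if collected, would recover that form. However, only their size matters. \Cref{obs:balance} involves neither the weights nor the candidate rule, and \cref{eq:square} holds for all values of the two coefficients, so no constant has to be known in advance.

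\subparagraph{Penalizing fee levels.}
Pavloff and Oshitani \cite[Section~6]{po} propose adding a penalty on $(F_\tau-F^*)^2$. This is still a linear-quadratic problem. Since \cref{eq:square} already contains a multiple of $\|u\|^2$, the optimal rule keeps the form \cref{eq:rule}, and only the equation for $\pi$ changes (\cref{app:levels}).

\subparagraph{Limitations.}
The proof is short because the vault is a scalar integrator, and we do not claim a similar shortcut for general LQR problems. It also needs unpredictable costs: otherwise the cross terms with $w_\tau$ remain in \cref{obs:balance}. With a fee floor or cap, $J^*$ is still a lower bound, but the rule that attains it may be infeasible.

\section{Conclusion}

Under (A1)--(A4), the optimality of the leaky integrator follows from squaring the vault recurrence twice and the fee rule once. The quartic for the fee memory is the condition under which the fee level drops out of the last square. Whether an equally short argument covers predictable costs is left open.

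\appendix
\crefalias{section}{appendix}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\begin{proof}
\emph{The square.}
For any controller and any constants $\pi,\kappa$, \cref{obs:balance} gives
\begin{align*}
  \|u-\pi u^-\|^2&\approx\pi\|u-u^-\|^2+(1-\pi)^2\|u\|^2,\\
  2\ip{\epsilon}{u-\pi u^-}&\approx(1-\pi)\sigma_w^2+(1+\pi)\|u\|^2,
\end{align*}
where the first line uses only $\|u^-\|^2\approx\|u\|^2$. Hence
\begin{equation}
  \label{eq:square}
  \begin{aligned}
  \|u-\pi u^--\kappa\epsilon\|^2
  \approx{}&\kappa^2\|\epsilon\|^2+\pi\|u-u^-\|^2-\kappa(1-\pi)\sigma_w^2\\
  &+\bigl[(1-\pi)^2-\kappa(1+\pi)\bigr]\|u\|^2.
  \end{aligned}
\end{equation}
For $\pi\in(0,1)$ and $\kappa=\gamma\sqrt{q\pi/r}$, the first two terms on the right add up to $(\gamma^2\pi/r)J_T$. The bracket vanishes exactly when
\begin{equation}
  \label{eq:cancel}
  \kappa=\frac{(1-\pi)^2}{1+\pi},
\end{equation}
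which, squared, is \cref{eq:quartic}. That equation has exactly one root in $(0,1)$, because its left side minus its right side decreases strictly on $[0,1]$ from $1$ to a negative value. With this choice, \cref{eq:square} becomes
\begin{equation}
  \label{eq:gap}
  J_T\approx J^*+\frac{r}{\gamma^2\pi}\,\|u-\pi u^--\kappa\epsilon\|^2.
\end{equation}

\emph{Lower bound.}
For a controller in $\mathcal M_{\mathrm{LQ}}$, the time averages of $m_\tau$ are bounded, so $m_T$ is bounded along some sequence $T\to\infty$. Along it, the boundary terms in \cref{eq:gap} tend to zero. The square is nonnegative, so $J=\limsup_T J_T\ge J^*$.

\emph{Attainment.}
The rule \cref{eq:rule} reads $u_\tau=\pi u_{\tau-1}+\kappa\epsilon_\tau$. It is adapted, it is square-integrable by induction, and it makes the square in \cref{eq:gap} zero. It remains to show that $m_T$ is bounded, since this gives both \cref{eq:admissible} and $J_T\to J^*$. Under the rule,
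\begin{equation}
  \label{eq:loop}
  \begin{pmatrix}\epsilon_{\tau+1}\\u_\tau\end{pmatrix}
  =M\begin{pmatrix}\epsilon_\tau\\u_{\tau-1}\end{pmatrix}
  +\begin{pmatrix}w_\tau\\0\end{pmatrix},\qquad
  M=\begin{pmatrix}1-\kappa&-\pi\\ \kappa&\pi\end{pmatrix}.
\end{equation}
The determinant of $M$ is $\pi$, and by \cref{eq:cancel} its trace is $4\pi/(1+\pi)\in(0,2\sqrt\pi)$. Its eigenvalues are therefore complex conjugates of modulus $\sqrt\pi<1$, and the operator norms $|M^j|$ decay geometrically. Iterating \cref{eq:loop} and applying the triangle inequality in $L^2$ gives $\sqrt{m_T}\le|M^T|\sqrt{m_0}+\sigma_w\sum_{j<T}|M^j|$, which is bounded.
\end{proof}

\section{Penalizing Both Fee Changes and Fee Levels}
\label{app:levels}

For $s\ge0$, define $J^s_T$ and $J^s$ by adding $s(F_\tau-F^*)^2$ inside the expectation in \cref{eq:objective}.

\begin{corollary}[Optimal controller with a level penalty]
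\label{cor:levels}
Assume (A1)--(A4), and let $q,r>0$ and $s\ge0$. The equation
\begin{equation}
  \label{eq:levels}
  (1-\pi)^2=\gamma(1+\pi)\sqrt{\frac{q\pi}{r}}+\frac{s\pi}{r}
\end{equation}
has exactly one solution $\pi\in(0,1)$. With this $\pi$, the rule \cref{eq:rule} minimizes $J^s$ over $\mathcal M_{\mathrm{LQ}}$, and its cost is $\sigma_w^2(1-\pi)\sqrt{qr/\pi}\,/\gamma$.
\end{corollary}

\begin{proof}
The left side minus the right side again decreases strictly from $1$ to a negative value. With $\kappa=\gamma\sqrt{q\pi/r}$, \cref{eq:levels} makes the bracket in \cref{eq:square} equal to $s\pi/r$. Thus
\[
  \frac{\gamma^2\pi}{r}\,J_T^s\approx\kappa(1-\pi)\sigma_w^2+\|u-\pi u^--\kappa\epsilon\|^2.
\]
The lower bound and attainment follow as in \cref{app:proof}, provided that the eigenvalues of $M$ have modulus below one. Its characteristic polynomial is
\[
  \lambda^2-(1+\pi-\kappa)\lambda+\pi=(\lambda-1)(\lambda-\pi)+\kappa\lambda,
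\]
and $0<\kappa<1$ by \cref{eq:levels}. The first form is positive for $\lambda\le0$ and the second for $\lambda\ge1$. Real eigenvalues therefore lie in $(0,1)$, and nonreal ones have modulus $\sqrt\pi$.
\end{proof}

\section{Limiting Metrics for the Optimal Rule}
\label{app:frontier}

Consider the rule of \cref{thm:main}. Since $m_T$ is bounded, all boundary terms tend to zero. Put $\theta:=(1-\pi)/(1+\pi)$, $d:=u-u^-$, and $g:=u+u^-$. \Cref{obs:balance} gives
\[
  \ip dg\approx0,\qquad
  \ip\epsilon d\approx\|u\|^2,\qquad
  \ip\epsilon g\approx\sigma_w^2,\qquad
  \|d\|^2+\|g\|^2\approx4\|u\|^2.
\]
By \cref{eq:cancel}, the rule reads $d+\theta g=2\theta^2\epsilon$. Its inner products with $d$, $g$, and $\epsilon$ yield
\[
  \|d\|^2\approx2\theta^2\|u\|^2,\qquad
  \|g\|^2\approx2\theta\sigma_w^2,\qquad
  \|u\|^2+\theta\sigma_w^2\approx2\theta^2\|\epsilon\|^2.
\]
Adding the first two shows that $\|u\|^2\to\theta\sigma_w^2/(2-\theta^2)$. The long-run mean squared error (ISE) and mean squared fee change (QV) are therefore
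\begin{align*}
  \mathrm{ISE}&:=\lim_{T\to\infty}\|\epsilon\|^2
  =\frac{\sigma_w^2(3-\theta^2)}{2\theta(2-\theta^2)}
  =\sigma_w^2\,\frac{(1+\pi)(1+4\pi+\pi^2)}{(1-\pi)(1+6\pi+\pi^2)},\\
  \mathrm{QV}&:=\lim_{T\to\infty}\frac{\|d\|^2}{\gamma^2}
  =\frac{2\sigma_w^2\theta^3}{\gamma^2(2-\theta^2)}
  =\frac{2\sigma_w^2(1-\pi)^3}{\gamma^2(1+\pi)(1+6\pi+\pi^2)}.
\end{align*}
These are the frontier formulas of \cite[Equations~(17) and~(18)]{po}.

\end{document}
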